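# One Quantile Level Is Enough: Cramér–Wold Theorems for Kernel Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile embeddings describe a distribution through the quantiles of the functions in a reproducing kernel Hilbert space. The existing injectivity theorem uses every quantile level. We ask how many levels are needed, and show that for atomless distributions one level suffices, even for very small function spaces.

Our main result is that an atomless distribution on $\mathbb R^d$ is determined by the $\alpha$-quantiles of quadratic polynomials, for one fixed $\alpha$. The only exception is a distribution concentrated on a line when $\alpha$ is rational, and such a distribution is never determined. No moments or densities are assumed. Cubic polynomials remove the exception and give a linear, dimension-free stability bound. For the Gaussian kernel, combinations of two kernel translates suffice, while the medians of single translates do not. It follows that kernel quantile discrepancies built from medians alone are distances on atomless distributions. We also find exactly which sets of levels are needed when atoms are allowed.

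## 1 Introduction

The Cramér–Wold theorem recovers a distribution from its one-dimensional projections. Naslidnyk (2026, Chapter 6) and Naslidnyk et al. (2025) extend it to reproducing kernel Hilbert spaces (RKHSs): under mild conditions, $P$ is determined by the quantiles of $u(X)$, $X\sim P$, as $u$ ranges over the RKHS. Their *kernel quantile discrepancies* (KQDs) average differences of these quantiles over directions $u$ and over levels $\alpha\sim\nu$.

The authors observe that a partially supported $\nu$ lets the user discard quantiles, and one of their experiments gains power by down-weighting extreme levels. Their proof that KQDs are distances, however, requires $\nu$ to have full support. This leaves a basic question: **what is lost by discarding quantile levels?**

For linear projections the loss is severe, since all centred Gaussians have the same projected medians. One might expect similar behaviour from polynomial kernels, whose mean embeddings retain only finitely many moments. The opposite is true. The *means* of quadratic polynomials give the mean and covariance of a density on $\mathbb R^d$, $d\ge2$, but their *medians* give the whole density.

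### 1.1 Contributions

Firstly, we determine exactly when one level identifies an atomless distribution under a polynomial kernel of degree at least two (Theorem 1). For degree three we prove a two-sided stability bound with the optimal order of dependence on the level (Theorem 2).

Secondly, we show that one level suffices for every mean-characteristic kernel (Theorem 3). For the Gaussian kernel, each direction needs only two landmark points, whatever the dimension (Theorem 4).

Finally, we replace the full-support condition on $\nu$ by a necessary and sufficient one, and show that it can be dropped for atomless distributions (Theorem 5). Convergence at a single level also implies weak convergence (Theorem 6).

### 1.2 Related work

**Cramér–Wold theorems.** Most refinements reduce the set of *directions* and keep each projected law in full (Cuesta-Albertos et al., 2007; Fraiman et al., 2022; Cholaquidis and Hernández-Banadik, 2026). We keep one number from each projected law. Trimmed sliced Wasserstein distances (Manole et al., 2022) discard levels, but use linear projections and do not separate all atomless distributions.

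**Directional quantiles and depth.** Linear quantiles at a fixed level define half-space depth regions and floating bodies (Kong and Mizera, 2012; Nagy et al., 2019). In general, even the full family of depth regions does not determine the distribution (Nagy, 2021).

**Uniqueness of reference measures.** The closest results come from decision theory and risk measurement. Marinacci (2000) shows that an atomless probability is identified by the collection of all events having one given probability in $(0,1)$. Liebrich (2024) shows that Value-at-Risk at one level has a unique atomless reference measure, and Liebrich and Wang (2025) recover that measure. These results use *all* events or *all* bounded random variables. Theorem 3 follows from this principle by approximation. Theorems 1, 2 and 4 cannot be reached that way, because on $\mathbb R^d$ their test functions form finite-dimensional families.

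## 2 Preliminaries: Quantiles and Kernel Quantile Discrepancies

Throughout, $\mathcal X$ is a Polish space, measures are Borel, kernels are continuous, and $\alpha\in(0,1)$. We write $\mathcal H_k$ for the RKHS of $k$, and $u\#P$ for the law of $u(X)$ when $X\sim P$. A kernel is *separating* if $x\mapsto k(x,\cdot)$ is injective. It is *mean-characteristic* if $P\mapsto\int k(x,\cdot)P(\mathrm dx)$ is injective on the probability measures that integrate $\sqrt{k(x,x)}$.

**Quantiles.** A number $c$ is an $\alpha$-quantile of $u\#P$ if
$$P(u<c)\le\alpha\le P(u\le c).$$
The smallest such number is denoted $\rho^\alpha_{u\#P}$. The kernel quantile embedding in a unit direction $u$ is the function $\rho^\alpha_{u\#P}\,u$.

**Discrepancies.** Let $p\ge1$, and let $\nu$ and $\gamma$ be probability measures on $(0,1)$ and on the unit sphere of $\mathcal H_k$. The expected KQD is given by
$$\text{e-KQD}_p^p(P,Q;\nu,\gamma)=\iint\big|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big|^p\,\nu(\mathrm d\alpha)\,\gamma(\mathrm du).$$
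The sup-KQD replaces the $\gamma$-integral by a supremum over the sphere. Both are symmetric, and both satisfy the triangle inequality by Minkowski's inequality.

**Definition 1.** A class of functions $\mathcal U=-\mathcal U$ *$\alpha$-determines* $P$ if the following holds for every probability measure $Q$: when $u\#P$ and $u\#Q$ have an $\alpha$-quantile in common for all $u\in\mathcal U$, then $Q=P$. A kernel $k$ is *$\alpha$-characteristic* if $\mathcal H_k$ $\alpha$-determines every atomless $P$.

The competitor $Q$ may have atoms, and any convention for non-unique quantiles is covered. Some restriction on $P$ is unavoidable. If $P\{x\}>\max(\alpha,1-\alpha)$, then $\rho^\alpha_{u\#P}=u(x)$ for every $u$, wherever the remaining mass lies.

## 3 Kernel Quantile Embeddings at a Single Level

All proofs are in Appendix A.

### 3.1 Polynomial kernels

Let $k_0$ be a separating kernel with RKHS $\mathcal H_0$ and feature map $\phi(x)=k_0(x,\cdot)$. Call $P$ *collinear* if $\phi\#P$ is concentrated on an affine line. The main example is $k_0(x,y)=x^\top y$ on $\mathbb R^d$. There, $(1+k_0)^q$ is the usual polynomial kernel and collinearity has its usual meaning.

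**Theorem 1 (Single-Level Cramér–Wold Theorem).** *Let $P$ be atomless and $k=(1+k_0)^q$.*

*(a) For $q=2$, the space $\mathcal H_k$ $\alpha$-determines $P$ if $P$ is not collinear or $\alpha$ is irrational.*

*(b) For $q=2$, if $P$ is collinear and $\alpha$ is rational, there is an atomless $Q\neq P$ with $\rho^\alpha_{u\#P}=\rho^\alpha_{u\#Q}$ for all $u\in\mathcal H_k$.*

*(c) For $q\ge3$, the space $\mathcal H_k$ always $\alpha$-determines $P$.*

The arithmetic condition has a simple source. Close the real line into a circle, parametrised so that $P$ is uniform. Sublevel sets of quadratics are then arcs, and matching quantiles means that $Q$ is invariant under rotation by $\alpha$.

The main work is for rational $\alpha$ in the plane, which includes the median. The lines through any point again form a circle, and leave a periodic function undetermined. We show that these functions can be transported from point to point. Transport around a triangle then forces $P$ and $Q$ to give that triangle the same mass.

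The last step is the counting identity behind Girard's formula for the area of a spherical triangle. The argument is also close in spirit to Beckman and Quarles (1953): it recovers the pseudometric $P(H\triangle H')$ on half-planes from comparisons with a single distance.

For cubics, uniqueness is stable. Consider the relaxed condition
$$Q(f<c)-\varepsilon\le\alpha\le Q(f\le c)+\varepsilon\quad\text{for some $\alpha$-quantile $c$ of }f\#P.\tag{1}$$
Let $\Delta_\alpha(P,Q)$ be the infimum of the $\varepsilon\geq 0$ for which (1) holds for all $f=g\circ u$, with $u\in\mathcal H_0$ and $g$ a polynomial of degree at most three. Let
$$d_K(P,Q)=\sup_{u\in\mathcal H_0,\ t\in\mathbb R}|P(u\le t)-Q(u\le t)|.$$
For the linear kernel, $d_K$ is the half-space Kolmogorov distance.

**Theorem 2 (Dimension-Free Stability).** *Let $P$ be atomless, $Q$ arbitrary, and $\alpha\le1/2$. Then*
$$\tfrac13\Delta_\alpha(P,Q)\le d_K(P,Q)\le\Big(3+\frac1{2\alpha}\Big)\Delta_\alpha(P,Q).$$
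*For $\alpha=1/2$, the constant on the right can be taken to be $2$. It can never be taken below $1/(2\alpha)$.*

Taking $Q$ to be an empirical measure gives a statistical reading. The largest sign-test statistic over these cubic directions is within a factor of three of the half-space Kolmogorov–Smirnov statistic, for every sample and in every dimension.

### 3.2 Mean-characteristic and Gaussian kernels

Naslidnyk et al. (2025) prove that mean-characteristic kernels are quantile-characteristic, and that the converse fails. For atomless distributions, both statements survive when all levels but one are removed.

**Theorem 3 (Means versus a Single Quantile).** *Every mean-characteristic kernel is $\alpha$-characteristic for every $\alpha$. The cubic kernel on $\mathbb R^d$ is $\alpha$-characteristic for every $\alpha$, but is not mean-characteristic.*

In computations, directions are finite sums of kernel translates. Define
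$$\mathcal U_M=\Big\{\sum_{m=1}^M\lambda_mk(z_m,\cdot):\lambda_m\in\mathbb R,\ z_m\in\mathbb R^d\Big\}.$$
The approximation in Theorem 3 uses an unbounded number of landmarks $z_m$. For the Gaussian kernel, two are enough.

**Theorem 4 (Two Landmarks).** *Let $k$ be a Gaussian kernel on $\mathbb R^d$, with any lengthscale. For every $\alpha$, the class $\mathcal U_2$ $\alpha$-determines every atomless $P$. In every dimension, there are distinct distributions with densities whose medians agree on all of $\mathcal U_1$.*

## 4 Consequences for Kernel Quantile Discrepancies

For the Gaussian kernel, let $\gamma_M$ be the law of $f/\|f\|_{\mathcal H_k}$, where $f=\sum_{m\le M}\lambda_mk(z_m,\cdot)$. Here the $\lambda_m$ are standard normal, the $z_m$ follow a distribution with full support, and all are independent. This is the sampler of Naslidnyk et al. (2025), with the landmarks redrawn for each direction.

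**Theorem 5 (Which Levels Are Needed).** *Let $k$ be separating, let $\mathcal X$ have at least two points, and let $\gamma$ have full support. Write $S$ for the support of $\nu$ in $(0,1)$, and $D$ for either e-KQD$_p$ or sup-KQD$_p$.*

*(a) $D$ separates all probability measures if and only if $S\cup(1-S)=(0,1)$.*

*(b) If $\mathcal H_k$ $\alpha$-determines $P$ for some $\alpha\in S$, then $D(P,Q)=0$ implies $Q=P$. For the Gaussian kernel and atomless $P$, the same implication holds for e-KQD$_p$ with any $\nu$ and with $\gamma=\gamma_M$, $M\ge2$.*

Take $\nu=\delta_{1/2}$. Since $|u(x)|\le\sqrt{k(x,x)}$ for unit $u$, the discrepancy is finite without any moment assumption. By the same inequality, it stays bounded under arbitrary contamination of a fixed fraction of the mass below one half. For a $1/2$-characteristic kernel, it is nevertheless a distance on atomless distributions. Each direction needs only a sample median, so sorting can be replaced by linear-time selection.

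We also obtain the convergence form of the Cramér–Wold device, with no tightness assumption.

**Theorem 6 (Weak Convergence).** *Let $P$ be atomless on $\mathbb R^d$ and $\nu=\delta_\alpha$. Suppose that either*

*(i) $k$ is Gaussian and $\gamma=\gamma_M$ with $M\ge2$; or*

*(ii) $k(x,y)=(1+x^\top y)^2$, $\gamma$ has full support, and $P$ is not concentrated on a line.*

*For any probability measures $P_n$, if $\text{e-KQD}_p(P_n,P;\nu,\gamma)\to0$, then $P_n\to P$ weakly. The converse holds when $P$ has connected support.*

## 5 Conclusion

A small amount of nonlinearity in the directions can replace the whole continuum of quantile levels. Degree two suffices apart from one explicit obstruction, and so do two Gaussian landmarks. For $\alpha$-characteristic kernels and atomless data, $\nu$ can therefore be chosen for robustness or power without losing identifiability.

Our stability bound covers cubics only. The best modulus of continuity for quadratics, and for two landmarks, remains open. So does the effect of the level on the finite-sample power of KQD tests.

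## A Proofs of Theoretical Results

### A.1 Auxiliary results

Call a Borel set $A$ *$\varepsilon$-compatible* if, for both $\beta\in\{\alpha,1-\alpha\}$,
$$P(A)<\beta\ \Rightarrow\ Q(A)\le\beta+\varepsilon,\qquad P(A)>\beta\ \Rightarrow\ Q(A)\ge\beta-\varepsilon.$$
We say *compatible* when $\varepsilon=0$. By a limit of sets we always mean a pointwise limit of their indicators.

**Lemma 1.** *If (1) holds for $f$ and $-f$, then all sets $\{f<t\}$ and $\{f\le t\}$ are $\varepsilon$-compatible. The $\varepsilon$-compatible sets are closed under complements, limits, and changes on $(P+Q)$-null sets.*

*Proof.* Take $c$ as in (1). A sublevel set $A$ either contains $\{f\le c\}$ or is contained in $\{f<c\}$. In the first case $P(A)\ge\alpha$ and $Q(A)\ge\alpha-\varepsilon$. In the second, $P(A)\le\alpha$ and $Q(A)\le\alpha+\varepsilon$. This treats $\beta=\alpha$. Condition (1) for $-f$ is condition (1) for $f$ at level $1-\alpha$, which treats the other value.

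Taking complements exchanges the two values of $\beta$. Closure under limits follows from dominated convergence, since the premises are strict inequalities and the conclusions are not. ∎

Compatibility is symmetric in $\alpha$ and $1-\alpha$, so in uniqueness arguments we may assume $\alpha\le1/2$.

**Lemma 2.** *Let $u,u'$ be independent draws from a non-degenerate centred Gaussian measure on the separable space $\mathcal H_0$.*

1. *If $P$ is atomless, then $u\#P$ is almost surely atomless.*
2. *If $P$ is not collinear, then almost surely $(u,u')\#P$ is not concentrated on a line.*
3. *If $f\#P=f\#Q$ for a dense set of $f\in\mathcal H_0$, then $P=Q$.*

*Proof.* For $x\ne x'$, the variable $u(x)-u(x')=\langle u,\phi(x)-\phi(x')\rangle$ is a non-degenerate Gaussian. By Fubini's theorem, $(P\otimes P)\{u(x)=u(x')\}=0$ almost surely. This proves the first claim.

For the second, choose $x_0,x_1,x_2\in\operatorname{supp}P$ with affinely independent features. Then $(u(x_1)-u(x_0),\,u(x_2)-u(x_0))$ is a non-degenerate Gaussian vector, so it is almost surely linearly independent of its copy for $u'$. Hence the support of $(u,u')\#P$ contains three non-collinear points.

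For the third, dominated convergence gives $\int e^{if}\mathrm dP=\int e^{if}\mathrm dQ$ for all $f\in\mathcal H_0$. Thus $\phi\#P$ and $\phi\#Q$ have the same characteristic functional, and so coincide. A continuous injection between Polish spaces maps Borel sets to Borel sets, so $P=Q$. ∎

Next, let $P,Q$ be finite measures on the circle $\mathbb R/\pi\mathbb Z$, with masses $m>0$ and $\kappa m$, and with $P$ atomless. Lift them periodically to $\mathbb R$. Let $F,G$ be their right-continuous distribution functions, normalised to vanish at $0$, and put
$$\Theta(s)=\min\{\theta:F(\theta)\ge s\},\qquad\psi=G\circ\Theta,\qquad\chi(s)=\psi(s)-\kappa s.\tag{2}$$
The function $\psi$ is non-decreasing, and $\chi$ is bounded and $m$-periodic. An *arc* is a set $(\theta,\theta']$ with $0<\theta'-\theta<\pi$.

**Lemma 3.** *Let $\beta\in(0,m)$ and $b\in\mathbb R$. Suppose every arc $I$ satisfies $Q(I)\le b$ when $P(I)<\beta$, and $Q(I)\ge b$ when $P(I)>\beta$. Then $b=\kappa\beta$, and $\chi$ is $\beta$-periodic almost everywhere. If $\beta/m$ is irrational, then $Q=\kappa P$.*

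*Proof.* For $0<s'-s<m$, the arc $(\Theta(s),\Theta(s')]$ has $P$-mass $s'-s$ and $Q$-mass $\psi(s')-\psi(s)$. Let $s'\to s+\beta$ from each side. Whenever $\psi$ is continuous at $s+\beta$, we obtain
$$\chi(s+\beta)-\chi(s)=b-\kappa\beta.$$
Integrating over $[0,m]$ shows that the right side is zero.

If $\beta/m$ is irrational, all non-constant Fourier coefficients of $\chi$ vanish. So $\chi$ is almost everywhere constant. Since $\psi(s)\le G(\theta)\le\psi(s')$ for $s<F(\theta)<s'$, the function $G-\kappa F$ is constant too. ∎

### A.2 Quadratics in the plane

**Proposition 1.** *Let $P,Q$ be probability measures on $\mathbb R^2$, with $P$ atomless and not concentrated on a line. If all sublevel sets of polynomials of degree at most two are compatible, then $P=Q$.*

We keep these hypotheses throughout this subsection, with $\alpha\le1/2$. Call a line $L$ *charged* if $P(L)>0$, and *heavy* if $P(L)\ge1-\alpha$. Distinct lines meet in a $P$-null set. There are therefore countably many charged lines, and at most two heavy ones. Call a point *regular* if it lies on no charged line and is not an atom of $Q$.

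The key step compares double wedges with different vertices. For $x_2\neq0$, define
$$v_t(x)=\frac{x_1-t}{x_2},$$
the cotangent of the direction of $x$ seen from $(t,0)$.

**Lemma 4 (Transport).** *Suppose that $(0,0)$ and $(1,0)$ are regular, that the line $x_2=0$ is $Q$-null, and that the segment between these points meets no heavy line. If*
$$0<P(v_0\ge h)<P(v_1\ge h')<\alpha,$$
*then $Q(v_0\ge h)\le Q(v_1\ge h')$. The same holds with $v_0$ and $v_1$ exchanged.*

*Proof.* The line $x_2=0$ is null for both measures, and we discard it. Consider sets $H=\{v_{t'}\ge a\}$ and $K=\{v_t<g\}$. Their symmetric difference is the limit, as $r\downarrow0$, of
$$\{x_2^2\,(v_{t'}-a+r)(v_t-g+r)>0\}.$$
The function displayed is a quadratic polynomial in $x$. Hence $H\triangle K$ is compatible.

*Step 1: constants.* Put $s=P(v_0\ge h)$, $s'=P(v_1\ge h')$ and $c=\min(s,\alpha-s')$. Since $|v_t|\le(|x_1|+1)/|x_2|$, there is $B$ with $P(|v_t|\ge B)<c$ for all $t\in[0,1]$. Any set $H$ or $K$ as above with $P$-mass in $[c,1-c]$ therefore has its threshold in $[-B,B]$.

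There is also $\epsilon>0$ such that
$$P(|v_t-g|\le2\epsilon)<1-\alpha-\epsilon\qquad\text{for all }t\in[0,1],\ |g|\le B.\tag{3}$$
Otherwise, compactness and the reverse Fatou lemma would give $(t,g)$ with $P(v_t=g)\ge1-\alpha$. That would be a heavy line through $(t,0)$.

*Step 2: a partition.* Let $\eta=P(|x_2|\le\delta/\epsilon)$, which tends to zero with $\delta$. Fix $\delta>0$ so small that
$$3\eta+\delta<\epsilon,\qquad 4B\eta/\epsilon<s'-s.$$
Choose $0=t_0<\dots<t_n=1$ with mesh at most $\delta$, such that no $(t_i,0)$ lies on a charged line. This excludes only countably many values, and makes each $v_{t_i}\#P$ atomless.

Let $\bar v_t$ be $v_t$ clipped to $[-B,B]$, and set $E_i=\{\bar v_{t_{i+1}}-\bar v_{t_i}\ge\epsilon\}$. Then $E_i\subseteq\{|x_2|\le\delta/\epsilon\}$. Since $t\mapsto\bar v_t(x)$ is monotone, each $x$ belongs to at most $2B/\epsilon$ of the $E_i$. Consequently,
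$$P(E_i)\le\eta,\qquad 2\sum_iP(E_i)\le4B\eta/\epsilon<s'-s.$$
As $n\geq1/\delta$, there is $\tau\in(0,\delta]$ for which the recursion
$$s_0=s,\qquad s_{i+1}=s_i+2P(E_i)+2\tau$$
ends at $s_n=s'$. Choose $H_i=\{v_{t_i}\ge h_i\}$, with $h_0=h$ and $h_n=h'$, and for $i<n$ choose $K_i=\{v_{t_i}<g_i\}$, so that
$$P(H_i)=s_i,\qquad P(K_i)=\alpha-s_i-\tau.$$
All these masses lie in $[c,1-c]$, so all thresholds lie in $[-B,B]$.

*Step 3: overlaps.* We claim that $h_{i+1}-g_i\ge\epsilon$. Suppose not. Every $x\notin K_i\cup H_{i+1}$ with $|x_2|>\delta/\epsilon$ then satisfies
$$g_i\le v_{t_i}(x)\le v_{t_{i+1}}(x)+\epsilon<g_i+2\epsilon.$$
Such points have $P$-mass at least
$$1-(\alpha-s_i-\tau)-s_{i+1}-\eta\ \ge\ 1-\alpha-3\eta-\delta,$$
which contradicts (3). The claim follows, and it gives $K_i\cap H_{i+1}\subseteq E_i$.

*Step 4: comparison.* The sets $K_i$ and $H_i$ are disjoint, since otherwise they would cover the space. Hence $P(K_i\triangle H_i)=\alpha-\tau<\alpha$. By Step 3,
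$$P(K_i\triangle H_{i+1})\ge(\alpha-s_i-\tau)+s_{i+1}-2P(E_i)=\alpha+\tau>\alpha.$$
Compatibility of both symmetric differences yields
$$Q(K_i)+Q(H_i)\le\alpha\le Q(K_i\triangle H_{i+1})\le Q(K_i)+Q(H_{i+1}).$$
Thus $Q(H_0)\le\dots\le Q(H_n)$. The exchanged statement follows by using $v_{1-t}$ in place of $v_t$. ∎

*Proof of Proposition 1.*

*Step 1: an identity along segments.* For a regular point $w$, push $P$ and $Q$ forward by the direction of $x-w$ modulo $\pi$. The image of $P$ is atomless. Let $F_w,G_w,\Theta_w,\psi_w,\chi_w$ be the resulting functions in (2).

The preimage of an arc is a double wedge. It is a limit of sets $\{\ell\ell'<0\}$ with $\ell,\ell'$ affine, and so is compatible. By Lemma 3, $\chi_w$ is $\alpha$-periodic almost everywhere. Let $\bar\chi(w)$ be its mean over any interval of length $\alpha$. Put $D_w=G_w-F_w$, which is $\pi$-periodic.

For a direction $\theta$ and $0<s<\alpha$, the arc $(\theta,\Theta_w(F_w(\theta)+s)]$ has $P$-mass $s$ and $Q$-mass
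$$\varphi_{w,\theta}(s)=\psi_w(F_w(\theta)+s)-G_w(\theta).$$
The mean of $\varphi_{w,\theta}$ over $(0,\alpha)$ is $\bar\chi(w)-D_w(\theta)+\alpha/2$.

Now let $w,w'$ be distinct regular points on a $Q$-null line of direction $\theta$, such that $[w,w']$ meets no heavy line. An orientation-preserving similarity moves them to $(0,0)$ and $(1,0)$. The arcs above then become sets $\{v_0\ge h\}$ and $\{v_1\ge h'\}$. For $0<s<s'<\alpha$, Lemma 4 gives
$$\varphi_{w,\theta}(s)\le\varphi_{w',\theta}(s'),\qquad\varphi_{w',\theta}(s)\le\varphi_{w,\theta}(s').$$
These two monotone functions therefore agree almost everywhere. Equating their means,
$$D_{w'}(\theta)-D_w(\theta)=\bar\chi(w')-\bar\chi(w).\tag{4}$$

*Step 2: triangles.* Let $\Omega$ be the complement of the heavy lines. Take a closed triangle $T\subset\Omega$ with regular vertices $w_1,w_2,w_3$, listed anticlockwise, whose three side lines are $Q$-null. Let $\theta_j$ be the direction of $w_jw_{j+1}$, with indices modulo three. Let $W_j$ be the double wedge formed by the interior angle at $w_j$ and the opposite angle. Then
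$$(Q-P)(W_j)=D_{w_j}(\theta_{j-1})-D_{w_j}(\theta_j).$$
Summing, reindexing and applying (4),
$$\sum_j(Q-P)(W_j)=\sum_j\big(\bar\chi(w_{j+1})-\bar\chi(w_j)\big)=0.$$
In barycentric coordinates $b_1,b_2,b_3$, we have $W_j=\{b_{j+1}b_{j+2}>0\}$ off the side lines. All three products are positive inside $T$, and exactly one is positive outside. So
$$\mathbf 1_{W_1}+\mathbf 1_{W_2}+\mathbf 1_{W_3}=1+2\cdot\mathbf 1_T\qquad(P+Q)\text{-almost everywhere}.$$
It follows that $Q(T)=P(T)$.

By Fubini's theorem, the conditions on vertices and side lines hold for Lebesgue-almost every triple of points. Every closed triangle, segment or point in $\Omega$ is thus a limit of admissible triangles containing it, and has the same mass under $P$ and $Q$. By inclusion–exclusion, so does every closed rectangle in $\Omega$. Hence $P=Q$ on $\Omega$.

*Step 3: heavy lines.* Let $L=\{\ell=0\}$ be heavy, with $m=P(L)\in[\alpha,1)$. Fix $0<r<\min(\alpha,1-m)$. Rotate a second line about a point of $L$ that lies on no other charged line. The mass swept out varies continuously, so some open double wedge $W=\{\ell\ell'<0\}$ has $P(W)=r$.

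For any quadratic $f$, as $n\to\infty$,
$$\{f+n\ell^2+n^2\ell\ell'<0\}\longrightarrow(\{f<0\}\cap L)\cup W.$$
Taking further limits, $I\cup W$ is compatible for every arc $I$ of the circle $L\cup\{\infty\}$, where $\infty$ carries no mass.

Apply Lemma 3 to the restrictions of $P,Q$ to $L$, with $\beta=\alpha-r$ and $b=\alpha-Q(W)$. For $\kappa=Q(L)/m$, it gives
$$\alpha-Q(W)=\kappa(\alpha-r).\tag{5}$$
Choosing $r$ with $\beta/m$ irrational also gives $Q=\kappa P$ on $L$. This applies to each heavy line, so $Q\le CP$ on the whole plane for some $C<\infty$. Letting $r\to0$ in (5) now gives $\kappa=1$. ∎

### A.3 Proof of Theorem 2

We use a version of the doubling argument of Hyers (1941).

**Lemma 5.** *Let $P,Q$ be probability measures on $\mathbb R$, with $P$ atomless, and let $\alpha\le1/2$. If all sublevel sets of polynomials of degree at most three are $\varepsilon$-compatible, then the distribution functions $F,G$ of $P,Q$ satisfy*
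$$\|F-G\|_\infty\le\Big(3+\frac1{2\alpha}\Big)\varepsilon.$$
*For $\alpha=1/2$, the bound improves to $2\varepsilon$.*

*Proof.* For $t\in(0,1)$, let $\rho^t$ be the smallest $t$-quantile of $P$, and put $\chi(t)=G(\rho^t)-t$. The sets
$$(\rho^t,\rho^r]\quad(t<r),\qquad(-\infty,\rho^t]\cup(\rho^{2t},\rho^r]\quad(2t<r)$$
are limits of sublevel sets of cubics, and both have $P$-mass $r-t$. Letting $r\to t+\alpha$ from each side gives, for almost every $t$ in the stated ranges,
$$|\chi(t+\alpha)-\chi(t)|\le\varepsilon\qquad(0<t<1-\alpha),\tag{6}$$
$$|\chi(t)+\chi(t+\alpha)-\chi(2t)|\le\varepsilon\qquad(0<t<\alpha).$$
Combining the two,
$$2|\chi(t)|\le|\chi(2t)|+2\varepsilon\qquad\text{for almost every }t\in(0,\alpha).\tag{7}$$

Let $A$ be the essential supremum of $|\chi|$ on $(0,\alpha)$. By (6), its essential supremum on $(0,2\alpha)$ is at most $A+\varepsilon$. Then (7) gives $A\le3\varepsilon$. Applying (6) at most $1/(2\alpha)$ times bounds $|\chi|$ by $(3+1/(2\alpha))\varepsilon$ almost everywhere on $(0,1/2)$.

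Reflecting the real line replaces $\chi(t)$ by $-\chi(1-t)$ outside a countable set. So the bound also holds on $(1/2,1)$. For $\alpha=1/2$, inequality (7) and its reflection give $2\|\chi\|_{L^\infty}\le\|\chi\|_{L^\infty}+2\varepsilon$ directly.

Finally, $G(\rho^t)\le G(x)$ for $t<F(x)$, and $G(x)\le G(\rho^t)$ for $t>F(x)$. Hence $\|F-G\|_\infty\le\|\chi\|_{L^\infty}$. ∎

*Proof of Theorem 2.* Let $\varepsilon>\Delta_\alpha(P,Q)$. By Lemmas 1 and 2, Lemma 5 applies to $u\#P$ and $u\#Q$ for a dense set of $u\in\mathcal H_0$. If $u_n\to u$ in $\mathcal H_0$, the projected laws converge weakly. The bound passes to the limit at common continuity points, and then everywhere by right-continuity. This proves the upper bounds.

The indicator of a sublevel set of a cubic on $\mathbb R$ is a constant plus a signed sum of at most three indicators of open or closed half-lines. Thus (1) holds with $\varepsilon=3d_K(P,Q)$, which proves the lower bound.

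For optimality, choose $u\in\mathcal H_0$ and $t$ with $P(u\le t)=1/2$. For $0<\eta<1$, let $\mathrm dQ/\mathrm dP$ equal $1+\eta$ on this set and $1-\eta$ elsewhere. Then $d_K(P,Q)\ge\eta/2$. Since $(1-\eta)P\le Q\le(1+\eta)P$, condition (1) holds with $\varepsilon=\alpha\eta$. ∎

### A.4 Proof of Theorem 1

By the sum and product rules for kernels (Aronszajn, 1950), $\mathcal H_k$ contains every polynomial of degree at most $q$ in elements of $\mathcal H_0$.

**(a)** Suppose $Q$ shares an $\alpha$-quantile with $P$ in every direction. By Lemma 1, all sublevel sets of functions in $\mathcal H_k$ are compatible. This is the only property we use. Draw $u,u'$ as in Lemma 2.

If $P$ is not collinear, Proposition 1 applies almost surely to the images of $P,Q$ under $(u,u')$.

If $\alpha$ is irrational, regard $u\#P$ and $u\#Q$ as measures on the circle $\mathbb R\cup\{\infty\}$. Its arcs, with $\infty$ removed, are limits of sublevel sets of quadratics. So Lemma 3 applies almost surely, with $\beta=b=\alpha$ and $m=\kappa=1$.

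In either case $u\#P=u\#Q$ almost surely, hence for a dense set of $u$. Lemma 2 gives $P=Q$.

**(b)** On $\operatorname{supp}P$, write $\phi(x)=\phi_0+r(x)\phi_1$, with $r$ real-valued, continuous and injective. Each $k(x',\cdot)$ restricts there to a polynomial of degree at most two in $r$. So does every $u\in\mathcal H_k$, because finite-dimensional function spaces are closed under pointwise limits.

Let $F$ be the distribution function of $r\#P$. Then $R=F\circ r$ is uniform on $[0,1]$ under $P$. Write $\alpha=j/n$ and define
$$\mathrm dQ=\big(1+\tfrac12\cos(2\pi nR)\big)\,\mathrm dP.$$
Up to a null set, each $\{u\le t\}$ equals $\{R\in I\}$ for an arc $I$ of $\mathbb R/\mathbb Z$, possibly empty or full. Arcs of length $\alpha$ have $Q$-mass $\alpha$, and the density is positive. Therefore $Q(u\le t)\ge\alpha$ if and only if $P(u\le t)\ge\alpha$, and the quantiles agree.

**(c)** Common quantiles give $\Delta_{\min(\alpha,1-\alpha)}(P,Q)=0$. Theorem 2 and Lemma 2 give $P=Q$. ∎

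### A.5 Proof of Theorem 3

We adapt the density argument of Fukumizu et al. (2009). Let $P$ be atomless, and let $Q$ share an $\alpha$-quantile with it in every direction. Put
$$\mu(\mathrm dx)=\frac{(P+Q)(\mathrm dx)}{1+\sqrt{k(x,x)}}.$$
Then $\mathcal H_k+\mathbb R\subseteq L^1(\mu)$. Suppose a nonzero $g\in L^\infty(\mu)$ annihilates this subspace. The measures $g_+\mu$ and $g_-\mu$ then have equal positive mass, integrate $\sqrt{k(x,x)}$, and have the same mean embedding. They are mutually singular, which contradicts the mean-characteristic property. So the subspace is dense.

For any Borel set $A$, we can thus find $f_n\in\mathcal H_k+\mathbb R$ converging $(P+Q)$-almost everywhere to $1-2\cdot\mathbf 1_A$. By Lemma 1, $A$ is compatible. Push $P,Q$ forward by a Borel injection $\mathcal X\to\mathbb R$ and apply Lemma 5 with $\varepsilon=0$. This gives $P=Q$.

The cubic kernel is $\alpha$-characteristic by Theorem 1. Its mean embedding depends only on moments of order at most three, so it is not mean-characteristic. ∎

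### A.6 Proof of Theorem 4

We use the following case of the covering theorem of Morse (1947). Say that a family of closed balls *finely covers* a Borel set $E\subseteq\mathbb R^d$ if, for every $x\in E$, it contains balls $\bar B(y,r)$ with $r$ arbitrarily small and $|y-x|\le r/2$. Then, for any finite Borel measure $\mu$, some countable disjoint subfamily covers $\mu$-almost all of $E$.

Rescale so that $k(z,x)=e^{-|x-z|^2/2}$. Suppose $P$ is atomless and $Q$ shares its $\alpha$-quantiles on $\mathcal U_2$. For later use, we allow $Q$ to live on $\mathbb R^d\cup\{\infty\}$, with every $u$ extended by $u(\infty)=0$.

*Step 1: compatible sets.* Let $B=\bar B(z,r)$ and $H=\{e^\top x>h\}$. The function
$$u_n(x)=k(z,x)+n^{-1}\exp\big(n(e^\top x-h)-|x|^2/2\big)$$
belongs to $\mathcal U_2$, since its second term is a multiple of $k(ne,x)$. That term tends to infinity on $H$ and to zero elsewhere. So $\{u_n\ge \exp(-r^2/2)\}\to B\cup H$, and $B\cup H$ is compatible.

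*Step 2: balls of prescribed mass.* By Fubini's theorem, $|X-y|$ has an atomless law under $P$ for Lebesgue-almost every $y$. Let $x\in\operatorname{supp}P$, $\delta>0$ and $0<m<P(\bar B(x,\delta))$. Choose $r_0\in(0,\delta)$ with $P(\bar B(x,3r_0))<m$, and then such a $y$ within $r_0$ of $x$. We have
$$P(\bar B(y,2r_0))<m<P(\bar B(y,2\delta)).$$
Hence some ball $\bar B(y,r)$ has mass exactly $m$, with $r<2\delta$ and $|y-x|<r/2$.

*Step 3: proportionality.* Choose a linear functional with atomless law under $P$. It gives two opposite open half-spaces with masses $\alpha$ and $1-\alpha$. Call them $U,U'$, in either order, and put $\beta=P(U')$.

For $0<s<\beta$, choose an open half-space $H_s\subset U'$ with $P(H_s)=\beta-s$, and set $\omega(s)=\beta-Q(H_s)$. By Step 1, every closed ball $B\subset U$ satisfies
$$P(B)<s\ \Rightarrow\ Q(B)\le\omega(s),\qquad P(B)>s\ \Rightarrow\ Q(B)\ge\omega(s).\tag{8}$$
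In particular $\omega\ge0$. Let $\kappa=\limsup_{s\downarrow0}\omega(s)/s\in[0,\infty]$, and let $O\subseteq U$ be open.

Suppose $0<\kappa'<\kappa$. There are arbitrarily small pairs $s<m$ with $\kappa'm\le\omega(s)$. By (8) and Step 2, the balls $B\subset O$ with $Q(B)\ge\kappa'P(B)$ finely cover $O\cap\operatorname{supp}P$. Morse's theorem for $P$ gives $Q(O)\ge\kappa'P(O)$. Taking $O=U$ shows that $\kappa$ is finite.

Suppose $\kappa''>\kappa$. Letting $s\downarrow P(B)$ in (8), every ball $B\subset O$ of sufficiently small $P$-mass has $Q(B)\le\kappa''P(B)$. These balls finely cover $O$. Morse's theorem for $Q$ gives $Q(O)\le\kappa''P(O)$.

Thus $Q=\kappa P$ on $U$. Since $\kappa$ is finite, $\omega(s)\to0$, and so $Q(U')\ge P(U')$.

Now use both orderings of the half-spaces. On each, $Q$ is a multiple of $P$, and the multiple is at least one. Together they carry all the mass of $P$, so $Q\ge P$. Hence $Q=P$.

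*Step 4: one landmark.* Let $X=e^{\sigma Z}V$, where $\sigma>0$, $Z$ is standard normal, and $V$ is independent and uniform on the unit sphere. The law of $X$ has an almost everywhere positive density, and is invariant under $x\mapsto-x/|x|^2$. This map reverses the sign of
$$|x-z|^2-1-|z|^2=|x|^2-2z^\top x-1.$$
The unique median of $|X-z|^2$ is therefore $1+|z|^2$. Consequently, the medians of all functions in $\mathcal U_1$ are independent of $\sigma$. ∎

### A.7 Proof of Theorem 5

We use the following consequence of tightness and the portmanteau theorem.

$(\star)$ *If $\mu_n\to\mu$ weakly on $\mathbb R$, $\alpha_n\to\alpha\in(0,1)$, and $c_n$ is an $\alpha_n$-quantile of $\mu_n$, then $(c_n)$ is bounded and its limit points are $\alpha$-quantiles of $\mu$.*

RKHS convergence implies pointwise convergence. So, by $(\star)$, the set of pairs $(\alpha,u)$ at which $u\#P$ and $u\#Q$ share a quantile is closed. If e-KQD vanishes, this set has full $\nu\otimes\gamma$-measure, and hence contains $S\times\operatorname{supp}\gamma$. If sup-KQD vanishes, so does e-KQD.

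Part (b) now follows from Definition 1 and Theorem 4, since $\operatorname{supp}\gamma_M$ contains every unit-norm element of $\mathcal U_2$.

For (a), suppose $S\cup(1-S)=(0,1)$ and $D(P,Q)=0$. By Lemma 1, no $\beta\in(0,1)$ lies strictly between $P(u\le t)$ and $Q(u\le t)$. Thus $u\#P=u\#Q$ for every $u$, and Lemma 2, applied with $k_0=k$, gives $P=Q$.

Otherwise, the relatively closed set $S\cup(1-S)$ misses an interval $[a,a']\subset(0,1)$ with $a<a'$. Fix $x\ne y$, and put $P_t=t\delta_x+(1-t)\delta_y$. For fixed $u$, the value of $\rho^\alpha_{u\#P_t}$ depends only on whether $\alpha\le t$ and whether $\alpha\le1-t$. For $\alpha\in S$, neither comparison changes as $t$ ranges over $[a,a']$. Hence $D(P_a,P_{a'})=0$. ∎

### A.8 Proof of Theorem 6

Suppose the discrepancies tend to zero. Compactify $\mathbb R^d$ by one point in case (i), and as projective space $\mathbb{RP}^d$ in case (ii). Any subsequence has a further subsequence along which $P_n$ converges weakly to some $Q$ on the compactification, and
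$$\rho^\alpha_{u\#P_n}\to\rho^\alpha_{u\#P}\quad\text{for $\gamma$-almost every }u.\tag{9}$$
It suffices to show that $Q=P$.

**Case (i).** Each $u\in\mathcal H_k$ extends continuously by $u(\infty)=0$. By (9) and $(\star)$, the laws $u\#P$ and $u\#Q$ share an $\alpha$-quantile for $\gamma_M$-almost every $u$. By closedness and scaling, they do so for all $u\in\mathcal U_2$. Section A.6, which allows mass at infinity, gives $Q=P$.

**Case (ii).** For each quadratic $u$, the function $\tilde u=u/(1+|x|^2)$ extends continuously to $\mathbb{RP}^d$. Suppose $\tilde u\#P$ and $\tilde u\#Q$ have no common $\alpha$-quantile. After subtracting a multiple of $1+|x|^2$ from $u$, the $\alpha$-quantiles of one law are all negative and those of the other are all positive. By $(\star)$, this persists under small perturbations of $u$. We may therefore assume that (9) holds at $u$.

By $(\star)$ again, the $\alpha$-quantiles of $\tilde u\#P_n$ eventually have the sign of those of $\tilde u\#Q$. Since $u$ and $\tilde u$ have the same sign on $\mathbb R^d$, the numbers $\rho^\alpha_{u\#P_n}$ and $\rho^\alpha_{u\#P}$ are then nonzero with opposite signs. This contradicts (9).

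By Lemma 1, all sets $\{\tilde u<0\}$ and $\{\tilde u\le0\}$ are therefore compatible. Choose a $(P+Q)$-null projective hyperplane, which exists by Fubini's theorem, and send it to infinity. In the new affine chart these sets are exactly the sublevel sets of quadratics, and $P$ is still atomless and not collinear. The proof of Theorem 1(a) gives $Q=P$.

**Converse.** If $P$ has connected support, each $u\#P$ has an interval as its support, and hence a unique $\alpha$-quantile. When $P_n\to P$ weakly, $(\star)$ gives convergence of the quantiles for every $u$. They are bounded uniformly in $n$ and in unit $u$, by tightness and $|u(x)|\le\sqrt{k(x,x)}$. Dominated convergence completes the proof. ∎
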